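# When Polyak and Ruppert Meet Metropolis and Hastings: Least-Squares Rates for Logistic and Softmax Regression in One Pass

Claude

*Autonomous unpublished manuscript*

## Abstract

For least squares, averaged stochastic gradient descent (SGD) with a constant step has excess risk $O((R^2\|\theta\|^2+d)/n)$, however ill-conditioned the problem is. For logistic regression the same method is biased, and the known fast-rate alternatives either depend on curvature constants or need at least quadratic memory. We show that a randomized gradient step, Swap-SGD, recovers the least-squares guarantee up to one factor of $\log n$. The result holds for every correctly specified log-linear model with bounded features, under any covariate distribution and for any number of classes. Our starting point is a recent exact Metropolis–Hastings sampler driven by Bradley–Terry votes. A training label can be read as such a vote between two parameter vectors, which gives an update whose invariant law is exactly a Gaussian centered at the unknown parameter. We turn the reversibility of this update into a dimension-free risk bound without proving that it mixes. In contrast, ordinary averaged SGD with a small constant step cannot beat $n^{-2/3}$, even in one dimension.

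## 1 Introduction

SGD with iterate averaging [5] is the standard way to fit a linear model in one pass and with linear memory. For least squares, Bach and Moulines [2] proved a particularly clean guarantee. If the features have norm at most $R$, a constant step of order $1/R^2$ gives excess risk $O((R^2\|\theta\|^2+d)/n)$ at unit noise level. No eigenvalue of the covariance appears. This matters when features are rare or nearly collinear.

For classifiers, preference models and softmax layers, the argument breaks down. Their gradients are nonlinear, so the fluctuations caused by a step $\gamma$ shift the averaged iterate by order $\gamma$ [2, 4]. A smaller step reduces this bias but slows progress in flat directions.

The table lists existing remedies for binary logistic regression. Here $B=\max\{1,R\|\theta\|\}$, and $\mu$ is the least eigenvalue of the Hessian at $\theta$. The kurtosis constant $\kappa$ is unbounded when features are rare, and the curvature ratio $\rho$ can be of order $e^B$.

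| Method | Excess risk, up to constants | Memory | Outputs a parameter |
|---|---|---|---|
| Averaged SGD [3] | $B^4R^2/(\mu n)$ | $d$ | yes |
| SGD, then a stochastic Newton step [2] | $\kappa^{3/2}\rho^3B^4d/n$ | $d$ | yes |
| Online Newton step [6] | $e^Bd\log n/n$ | $d^2$ | yes |
| AIOLI [9] | $Bd\log(Bn)/n$ | $d^2$ | no |
| Sample minmax predictor [11] | $(B^2+d)/n$ | $nd$ | no |
| **Swap-SGD** | $(B^2+d)\log n/n$ | $d$ | yes |

The earlier bounds allow misspecification. In that generality, a learner that outputs a parameter cannot have a rate of the form $\mathrm{poly}(B,d)/n$ [7]. This leaves a basic question: *when the logistic model is correct, can a method as cheap as SGD attain the least-squares guarantee?* We show that it can, up to one logarithm. To our knowledge, this is the first $\tilde O(1/n)$ bound for a one-pass, linear-memory method that is free of $\mu$, $\kappa$ and $e^B$.

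### Preview of Swap-SGD and key contributions

We build on Pref-MH, due to Smogorghevski, Rosenfeld and Romano [1]. They observe that the unknown factor in a Metropolis–Hastings ratio can be the odds of a Bradley–Terry vote. They also show that a fixed number of votes, even one, suffices for exact detailed balance.

We apply this idea in parameter space (Section 3.1). A label is a vote between $w$ and $w+\gamma x$, and the corresponding target is $\mathcal N(\theta,\gamma I)$. The ordinary gradient step only approximates this sampler, and the approximation costs a polynomial factor in the rate (Theorem 1). The exact update extends to all log-linear models (Theorem 2).

Our main contribution is the risk bound for the averaged iterate (Theorem 3). Invariance does not imply it, because the chain starts far from equilibrium and need not be ergodic. We instead compare the whole trajectory with a stationary one and read it backward in time. The bound depends on the dimension only through a log-determinant, and it does not depend on the number of classes. Theorem 4 shows that the dimension term is optimal up to a logarithm, and that an exponentially small remainder in the bound cannot be removed.

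**Related work.** Updates with a known invariant law have appeared in psychometrics. Brinkhuis and Maris [14] modify Elo ratings for this purpose, and the Urnings system [15] obtains such a law by exchanging a real outcome with a simulated one. The sufficiency identity behind our update also underlies the conditional score of Stefanski and Carroll [16]. We therefore do not claim the invariance principle as new. What we add is a finite-sample guarantee from a cold start, uniform over covariate distributions. Appendix A discusses further work and the sources of our proof tools.

## 2 Problem Setup and Background

Let $\mathcal Y$ be a finite label set, $p_0(y\mid x)>0$ a known base distribution, and $\phi(x,y)\in\mathbb R^d$ a feature map. The model is

$$p_w(y\mid x)\propto p_0(y\mid x)\,e^{\langle w,\phi(x,y)\rangle}.$$

We observe independent pairs $(x_t,y_t)$, where $x_t$ has an arbitrary unknown law and $y_t\sim p_\theta(\cdot\mid x_t)$. Our only other assumption is that

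$$\|\phi(x,y)-\phi(x,y')\|\le R\qquad\text{for all }x,y,y'.$$

The excess log-loss and the Fisher information are

$$\mathcal E(w)=\mathbb E_x\,\mathrm{KL}\big(p_\theta(\cdot\mid x)\,\|\,p_w(\cdot\mid x)\big),\qquad H=\mathbb E_x\,\mathrm{Cov}_{y\sim p_\theta(\cdot\mid x)}\,\phi(x,y).$$

Binary logistic regression is the case $\mathcal Y=\{0,1\}$, $\phi(x,y)=yx$ and $p_0$ uniform. Then $p_\theta(1\mid x)=\sigma(\langle x,\theta\rangle)$, where $\sigma(t)=1/(1+e^{-t})$.

We write $\bar w_n=n^{-1}\sum_{t=0}^{n-1}w_t$ for the averaged iterate. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Sampling from votes.** Consider a target proportional to $\pi_0(w)e^{s(w)}$, with $\pi_0$ known and $s$ unknown. A Bradley–Terry judge prefers $w'$ to $w$ with probability $\sigma(s(w')-s(w))$. For a symmetric proposal, the one-vote rule of [1] rejects $w'$ if it loses the vote. Otherwise it accepts with probability $\min\{1,r_0\}$, where $r_0=\pi_0(w')/\pi_0(w)$. Detailed balance also holds with Barker's factor $r_0/(1+r_0)$ [18], which we use.

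## 3 Proposed Method: Exact Updates from Training Labels

### 3.1 Reading labels as votes between parameters

Start with the binary model. The Gaussian $\pi=\mathcal N(\theta,\gamma I)$ is a tilt of the known law $\pi_0=\mathcal N(0,\gamma I)$ by the unknown score $s(w)=\langle w,\theta\rangle/\gamma$. For every $w$,

$$\sigma\big(s(w+\gamma x)-s(w)\big)=\sigma(\langle x,\theta\rangle).$$

A positive label is therefore a vote for $w+\gamma x$ over $w$, and a negative label is a vote for $w-\gamma x$ over $w$. Put $\tilde y=2y-1$, and let the vote choose the direction. The resulting update is

$$w\leftarrow w+\gamma\tilde yx\quad\text{with probability}\quad\sigma\big(-\tilde y\langle x,w\rangle-\gamma\|x\|^2/2\big).\tag{1}$$

If we delete the offset $\gamma\|x\|^2/2$ and replace the random move by its mean, we recover the usual gradient step

$$w\leftarrow w+\gamma\big(y-\sigma(\langle x,w\rangle)\big)x.\tag{2}$$

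### 3.2 Impossibility of a fast rate for the ordinary gradient step

The two updates are close, so one might expect (2) to work once its step is tuned to the sample size. It does not. Its squared bias is of order $\gamma^2$, while a rare feature costs order $1/(\gamma n)$.

**Theorem 1 (No fast rate for averaged SGD).** *There are absolute constants $c,\gamma_0>0$ with the following property. For every $n\ge1$ and $0<\gamma\le\gamma_0$, there is a binary logistic problem with $d=R=\theta=1$ on which (2), started at $0$, has*

$$\mathbb E\,\mathcal E(\bar w_n)\ge c\,n^{-2/3}.$$

See Appendix B.1 for the proof.

### 3.3 A fast rate via label swapping

For a general label set, we move toward the features of the observed label and away from those of a simulated one. The simulated label is drawn from

$$r_w(y'\mid x,y)\propto p_w(y'\mid x)\exp\Big(-\frac\gamma2\|\phi(x,y)-\phi(x,y')\|^2\Big).\tag{3}$$

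In the binary model this gives exactly (1).

**Theorem 2 (Exactness of the swap).** *Let $\gamma>0$ and $w'=w+\gamma(\phi(x,y)-\phi(x,y'))$. The density $\pi$ of $\mathcal N(\theta,\gamma I)$ satisfies*

$$\pi(w)\,p_\theta(y\mid x)\,r_w(y'\mid x,y)=\pi(w')\,p_\theta(y'\mid x)\,r_{w'}(y\mid x,y').$$

*Hence the update is reversible with respect to $\pi$ for every covariate distribution.*

See Appendix B.2 for the proof.

> **Algorithm 1: Swap-SGD**
>
> 1. Draw $w_0\sim\mathcal N(0,\gamma I)$.
> 2. For $t=1,\dots,n$, read $(x_t,y_t)$, draw $y_t'\sim r_{w_{t-1}}(\cdot\mid x_t,y_t)$, and set
> $$w_t=w_{t-1}+\gamma\big(\phi(x_t,y_t)-\phi(x_t,y_t')\big).$$
> 3. Return $\bar w_n$.

The algorithm stores two vectors. It uses no projection and no bound on $\|\theta\|$. Rejection sampling implements (3) with at most $e^{\gamma R^2/2}$ draws from the current model in expectation.

**Theorem 3 (Risk of Swap-SGD).** *If $\gamma R^2\le1/8$, then for every $n\ge1$,*

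$$\mathbb E\,\mathcal E(\bar w_n)\le C\left[\frac{1+\|\theta\|^2/\gamma+\log\det(I+n\gamma H)}{n}+\exp\Big(-\frac1{20\gamma R^2}\Big)\right].$$

See Appendix B.3 for the proof.

The proof has three parts. First, the entire trajectory has relative entropy only $\|\theta\|^2/(2\gamma)$ with respect to a stationary trajectory. Second, a large prediction error creates a drift toward $\theta$. Such a drift is unlikely in reversed time, so the entropy budget limits the total amount of large error. Third, small errors equal the drift of a statistic that changes sign under time reversal, up to an exponentially small term. They therefore cancel in the average.

Since $\operatorname{tr}H\le R^2/2$, the log-determinant is at most $d\log(1+n/d)$. This gives the announced guarantee.

**Corollary 1 (The least-squares rate).** *For $n\ge2$ and $\gamma=1/(20R^2\log n)$,*

$$\mathbb E\,\mathcal E(\bar w_n)\le C\,\frac{(R^2\|\theta\|^2+d)\log n}{n}.$$

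### 3.4 Optimality

**Theorem 4 (Lower bounds).**

*(a) Let $n\ge d$. For every estimator $\hat w$, there is a binary logistic problem with $R=1$ and $\|\theta\|^2\le d$ on which $\mathbb E\,\mathcal E(\hat w)\ge cd/n$.*

*(b) In the binary model with $x\equiv1$, $\theta=0$ and $\gamma\le1/8$, Swap-SGD satisfies*

$$\liminf_{n\to\infty}\mathbb E\,\mathcal E(\bar w_n)\ge c\,e^{-4\pi^2/\gamma}.$$

See Appendix B.4 for the proof.

By part (a), Corollary 1 is minimax optimal up to $\log n$ over the class $R^2\|\theta\|^2\le d$, even among estimators with unlimited memory. By part (b), the worst-case error floor of Swap-SGD is exponential in $-1/(\gamma R^2)$, as in Theorem 3. The floor of ordinary SGD is polynomial in the step.

## 4 Examples

**Softmax regression.** Take $K$ classes, inputs in the unit ball of $\mathbb R^m$, and $\phi(x,y)=\mathbf e_y\otimes x$. Corollary 1 gives excess risk $O((\|\theta\|_F^2+Km)\log n/n)$. All labels have features of equal norm, so (3) equals $p_{w+\gamma\phi(x,y)}(y'\mid x)$. The algorithm adds the observed features, samples a label from the *updated* model, and subtracts that label's features.

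**Ratings.** For a game between players $i$ and $j$, take $x=\mathbf e_i-\mathbf e_j$. Update (1) transfers $\gamma$ points from the loser to the winner with probability $\sigma(w_{\rm loser}-w_{\rm winner}-\gamma)$. With $d$ players, the averaged ratings have excess risk $O((\|\theta\|^2+d)\log n/n)$. This holds for any fixed distribution of pairings, with no condition on the spectral gap of the comparison graph.

**Very high dimension.** Suppose the eigenvalues of $H$ satisfy $\lambda_j\le\lambda j^{-a}$ for some $a>1$. Then

$$\log\det(I+n\gamma H)\le\int_0^\infty\log(1+n\gamma\lambda t^{-a})\,dt=O_a\big((n\gamma\lambda)^{1/a}\big).$$

The step $\gamma=n^{-1/(a+1)}/(8R^2)$ gives excess risk $O(n^{-a/(a+1)})$. The constant depends only on $a$, $R\|\theta\|$ and $\lambda/R^2$. This matches the rate of averaged SGD for nonparametric least squares [22].

## 5 Discussion

Randomizing the gradient step so that it satisfies detailed balance gives logistic and softmax regression nearly the same guarantee as least squares. The result has three limits.

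- It assumes a correct model. Some assumption of this kind is needed by [7], but we have not quantified the effect of mild misspecification.
- It loses a factor of $\log n$. Theorem 4(b) shows that Swap-SGD needs a step of order at most $1/\log n$ to reach risk $\tilde O(1/n)$. Another method might avoid this.
- It retains the term $R^2\|\theta\|^2$ of the least-squares bound. Bayesian mixtures depend only logarithmically on this quantity [8], and we do not know whether linear memory permits the same.

## A Additional Related Work

**Fast rates beyond least squares.** Richardson–Romberg extrapolation cancels the leading bias of constant-step SGD [4]. Streaming variance reduction competes with empirical risk minimization after a burn-in [12]. Both analyses depend on strong convexity. Self-concordance gives fast rates for regularized batch estimators [13], and second-order online methods cover the multiclass loss with at least quadratic memory [10]. The analysis of averaged Elo ratings in [23] depends on the spectral gap of the comparison graph.

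**Simulated labels.** Stochastic maximum likelihood [24] estimates a gradient by contrasting observed and simulated features. The exchange algorithm [17] uses simulated data to cancel an unknown factor in an acceptance ratio. Update (3) has features of both.

**Proof tools.** Combining forward and backward martingales goes back to Lyons and Zheng [19]. Controlling a process through its entropy relative to equilibrium is the method of Guo, Papanicolaou and Varadhan [20]. Our use of a noisy summary to choose a test function follows PAC-Bayesian and information-theoretic generalization arguments such as [21].

## B Mathematical Proofs

### B.1 Proof of Theorem 1

**Small steps.** Suppose $\gamma\le n^{-1/3}$. Let $x$ be Bernoulli with mean $q=\min\{1,1/(2\gamma n)\}\ge n^{-2/3}/2$. The iterate moves only when $x=1$, and then by at most $\gamma$. Hence $\mathbb E\bar w_n\le\gamma qn\le1/2$. Since $\mathcal E$ is convex and $\theta=1$, Jensen's inequality gives $\mathbb E\mathcal E(\bar w_n)\ge cq$.

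**Larger steps.** Suppose $n^{-1/3}<\gamma\le\gamma_0$, so that $1/(\gamma n)\le\gamma^2$. Take $x\equiv1$, and put

$$\delta_t=w_t-1,\qquad b(\delta)=\sigma(1+\delta)-\sigma(1),\qquad\lambda=\sigma'(1).$$

Then $\delta_{t+1}=\delta_t+\gamma\zeta_t$, where $|\zeta_t|\le1$, $\mathbb E[\zeta_t\mid\delta_t]=-b(\delta_t)$ and $\mathbb E[\zeta_t^2\mid\delta_t]\ge\lambda$. The function $b$ has the sign of $\delta$, and $c\min\{1,|\delta|\}\le|b(\delta)|\le|\delta|/4$.

For small $\gamma_0$, Taylor's theorem gives

$$\mathbb E[\cosh\delta_{t+1}\mid\delta_t]\le(1+\gamma^2)\cosh\delta_t-\gamma b(\delta_t)\sinh\delta_t\le(1-c\gamma)\cosh\delta_t+C\gamma.$$

Thus $\sup_t\mathbb E\cosh\delta_t\le C$.

Write $\mathsf A[g]=n^{-1}\sum_{t<n}\mathbb Eg(\delta_t)$. Summing the increments of $\delta$, $\delta^2$ and $\delta^4$, and dividing by $\gamma n$, gives respectively

$$|\mathsf A[b]|\le C\gamma^2,\qquad2\mathsf A[\delta b]\ge\lambda\gamma-C\gamma^2,\qquad\mathsf A[\delta^3b]\le C\gamma\mathsf A[\delta^2]+C\gamma^2.$$

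The second bound implies $\mathsf A[\delta^2]\ge\lambda\gamma$. The third then becomes $\mathsf A[\delta^3b]\le C\gamma\mathsf A[\delta^2]$. Splitting at $|\delta|=\sqrt\gamma$ shows that $|\delta|^3\le\sqrt\gamma\,\delta^2+C\delta^3b(\delta)/\sqrt\gamma$. Therefore $\mathsf A[|\delta|^3]\le C\sqrt\gamma\,\mathsf A[\delta^2]$.

Finally, $b(\delta)=\lambda\delta+\sigma''(1)\delta^2/2+O(|\delta|^3)$ with $\sigma''(1)<0$. It follows that

$$\lambda\mathsf A[\delta]\ge\big(|\sigma''(1)|/2-C\sqrt\gamma\big)\mathsf A[\delta^2]-C\gamma^2\ge c\gamma.$$

So $\mathbb E\bar w_n\ge1+c\gamma$, and Jensen's inequality gives $\mathbb E\mathcal E(\bar w_n)\ge c\gamma^2\ge cn^{-2/3}$. ∎

### B.2 Proof of Theorem 2

Fix $x$ and omit it from the notation. Set

$$\xi=w+\gamma\phi(y)=w'+\gamma\phi(y'),\qquad M_\xi(z)=p_0(z)\exp\big(\langle\xi,\phi(z)\rangle-\gamma\|\phi(z)\|^2/2\big).$$

Let $N_\theta$ be the normalizing constant of $p_\theta$. Expanding the squares in the Gaussian density and in (3) gives

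$$\pi(w)p_\theta(y)=\frac{\pi(\xi)M_\xi(y)}{N_\theta},\qquad r_w(y'\mid y)=\frac{M_\xi(y')}{\sum_zM_\xi(z)}.$$

For fixed $\xi$, the product of these expressions is symmetric in $y$ and $y'$. ∎

### B.3 Proof of Theorem 3

#### B.3.1 Notation

Put

$$\eta=\gamma R^2\le\tfrac18,\qquad\varepsilon=e^{-1/(20\eta)},\qquad D=\frac{\|\theta\|^2}{2\gamma},\qquad\Gamma=\log\det(I+n\gamma H).$$

We usually suppress $x$, and write $p=p_\theta(\cdot\mid x)$ and $f_w(y)=\log(p_w(y)/p(y))$.

A *move* is a triple $k=(x,y,y')$, and its reverse is $\bar k=(x,y',y)$. The symbol $\sum_k$ means $\mathbb E_x\sum_{y,y'}$. Define

$$u_k=\phi(x,y)-\phi(x,y'),\qquad v_k=\gamma\|u_k\|^2\le\eta,\qquad\delta_k(w)=\langle u_k,w-\theta\rangle=f_w(y)-f_w(y').$$

Move $k$ sends $w$ to $w+\gamma u_k$ and increases $\delta_k$ by $v_k$. Its *midpoint* $s(w,k)=\delta_k(w)+v_k/2$ therefore satisfies $s(w+\gamma u_k,\bar k)=-s(w,k)$.

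We use two probability weights on moves:

$$a_k(w)=p(y)\,r_w(y'\mid x,y),\qquad\nu_k=p(y)p(y').$$

The first is the law of the algorithm's next move. The normalizer in (3) lies in $[e^{-\eta/2},1]$, so

$$e^{-\eta/2}\le\frac{a_k(w)}{\nu_ke^{f_w(y')}}\le e^{\eta/2},\qquad\frac{a_k(w)}{a_{\bar k}(w)}\le e^{-\delta_k(w)+\eta/2}.\tag{4}$$

Write $\langle g,g'\rangle_\nu=\sum_k\nu_kg_kg_k'$, with norm $\|\cdot\|_\nu$. Note that $\sum_k\nu_ku_ku_k^\top=2H$.

Let $\omega(t)=e^t-1-t$. We measure large prediction errors by

$$F(w)=\mathbb E_x\sum_yp(y)\,\omega(f_w(y))\,\mathbf 1\{|f_w(y)|>2\},\qquad\bar F=\frac1n\sum_{t<n}\mathbb EF(w_t).$$

We measure small errors by truncation. Let $h_w$ be $f_w$ clipped to $[-2,2]$, and set

$$\tau_k(w)=h_w(y)-h_w(y'),\qquad\bar\tau=\frac1n\sum_{t<n}\tau(w_t).$$

We repeatedly use the Donsker–Varadhan inequality. For probability measures $P,Q$ and a $P$-integrable variable $Z$, it states that

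$$\mathbb E_PZ\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^Z.\tag{5}$$

#### B.3.2 Time reversal

Let $\mathbb P$ be the law of the trajectory $(w_0,k_1,w_1,\dots,k_n,w_n)$. Let $\mathbb Q$ be its law when $w_0$ is instead drawn from $\mathcal N(\theta,\gamma I)$. The transitions are identical, so $\mathrm{KL}(\mathbb P\|\mathbb Q)=D$. Unmarked expectations refer to $\mathbb P$.

Call a function $J(w,k)$ *odd* if $J(w+\gamma u_k,\bar k)=-J(w,k)$. Define

$$m_J(w)=\sum_ka_k(w)J(w,k),\qquad\Lambda_J(w)=\log\sum_ka_k(w)e^{J(w,k)}.$$

**Lemma 1.** *Let $J$ be odd and grow at most linearly in $\|w\|$, uniformly in $k$. Then*

$$\sum_{t=1}^n\mathbb E\big[-m_J(w_{t-1})-\Lambda_J(w_t)\big]\le D.\tag{6}$$

*If also $|J|\le1$, then*

$$\log\mathbb E_{\mathbb Q}\exp\Big(-\sum_{t<n}\Lambda_J(w_t)\Big)\le1.\tag{7}$$

*Proof.* By successive conditioning, the variable

$$M^+=\exp\sum_{t=1}^n\big[J(w_{t-1},k_t)-\Lambda_J(w_{t-1})\big]$$

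has mean one under $\mathbb Q$. By Theorem 2, $\mathbb Q$ is invariant under reversing the trajectory to $(w_n,\bar k_n,\dots,\bar k_1,w_0)$. Since $J$ is odd, the variable

$$M^-=\exp\sum_{t=1}^n\big[-J(w_{t-1},k_t)-\Lambda_J(w_t)\big]$$

also has mean one under $\mathbb Q$.

Applying (5) to $Z=\log M^-$ proves (6). Integrability holds because $w_0$ is Gaussian and the steps are bounded.

For (7), Cauchy–Schwarz gives $\mathbb E_{\mathbb Q}\sqrt{M^+M^-}\le1$. Moreover,

$$\log\sqrt{M^+M^-}=-\sum_{t<n}\Lambda_J(w_t)+\tfrac12\big(\Lambda_J(w_0)-\Lambda_J(w_n)\big),$$

and the last term is at least $-1$. ∎

#### B.3.3 Large errors

**Lemma 2.** $\bar F\le160(D/n+\varepsilon)$.

*Proof.* Define

$$j(r)=\begin{cases}\frac18e^{(r-1)/(8\eta)},&0\le r\le1,\\ r/8,&r\ge1.\end{cases}$$

This function is increasing, and $\log j$ is $1/(8\eta)$-Lipschitz. The function $J=\operatorname{sgn}(s)\,j(|s|)$, with $s=s(w,k)$, is odd. Fix $w$.

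Consider first a move with $r=\delta_k(w)\ge1/2$, together with its reverse. Put $j_\pm=j(r\pm v_k/2)$, so that $J(w,k)=j_+$ and $J(w,\bar k)=-j_-$. We have $j_-\le j_+\le r/4$ and $j_+\le e^{1/8}j_-$. By (4),

$$a_kj_+\le e^{3/16-r}a_{\bar k}j_-.\tag{8}$$

Consequently,

$$a_k(e^{j_+}-1)\le a_{\bar k}j_-e^{3/16-3r/4}\le a_{\bar k}j_-e^{-r/4}\le a_{\bar k}(1-e^{-j_-}).$$

So this pair contributes a nonpositive amount to $\sum_ka_k(e^J-1)$.

By (8), its contribution to $-m_J$ is at least $(1-e^{-5/16})a_{\bar k}j_-\ge a_{\bar k}j_-/4$. If $r\ge1$, then $j_-\ge e^{-1/16}r/8$, and (4) gives $a_{\bar k}\ge e^{-1/16}p_w(y)p(y')$. The contribution is then at least $p_w(y)p(y')r/40$.

All remaining moves have $|\delta_k|<1/2$. For them $|s|\le9/16$, so $|J|\le\frac18e^{-7/(128\eta)}\le\varepsilon/8$. We conclude that

$$\Lambda_J(w)\le\varepsilon/4,\qquad-m_J(w)\ge F_0(w)/40-\varepsilon/8,$$

where

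$$F_0(w)=\sum_kp_w(y)p(y')\,\delta_k(w)\,\mathbf 1\{\delta_k(w)\ge1\}.$$

Now (6) gives $n^{-1}\sum_{t<n}\mathbb EF_0(w_t)\le40(D/n+\varepsilon)$.

It remains to show that $F\le4F_0$. Write $f=f_w$. Since $\mathbb E_pe^f=\mathbb E_{p_w}e^{-f}=1$, Markov's inequality gives

$$p\{f\le1\}\ge1-1/e,\qquad p_w\{f\ge-1\}\ge1-1/e.$$

Fix $y$ with $f(y)>2$. The terms of $F_0$ with $f(y')\le1$ sum to at least $p_w(y)/2\ge p(y)\omega(f(y))/2$.

Next fix $y'$ with $f(y')<-2$. The terms with $f(y)\ge-1$ sum to at least $(1-1/e)p(y')(|f(y')|-1)$. This is at least $p(y')\omega(f(y'))/2$, because $\omega(t)\le(1+e^{-2})(|t|-1)$ for $t<-2$.

The parts of $F$ coming from $f>2$ and from $f<-2$ are thus each at most $2F_0$. ∎

#### B.3.4 Small errors

We first solve a difference equation on the line. For $0<v\le1/8$, define

$$\psi_v(t)=e^{-t^2/(2v)},\qquad T_v(s)=\sum_{i\ge0}\big(|s|+(i+\tfrac12)v\big)\,\psi_v\big(|s|+(i+\tfrac12)v\big).$$

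**Lemma 3.** *For all real $s$ and $\delta$,*

$$0\le T_v(s)\le3\psi_v(s),\qquad\left|\frac{T_v(\delta+v/2)-T_v(\delta-v/2)}{\psi_v(\delta)}+\delta\right|\le Ce^{-1/v}.$$

*Proof.* Let $t$ range over $\frac12,\frac32,\dots$. For $s\ge0$,

$$\frac{T_v(s)}{\psi_v(s)}=\sum_t(s+tv)e^{-st-vt^2/2}\le\sum_tse^{-st}+\sum_tvte^{-vt^2/2}.$$

The first sum vanishes at $s=0$ and otherwise equals $s/(2\sinh(s/2))\le1$. The second has a unimodal summand, so it is at most the integral plus the maximum, which is $1+\sqrt{v/e}\le2$. This proves the first claim, since $T_v$ is even.

If $|\delta|\ge v/2$, the difference $T_v(\delta+v/2)-T_v(\delta-v/2)$ telescopes to $-\delta\psi_v(\delta)$. If $|\delta|<v/2$, it equals $S_v(\delta)-\delta\psi_v(\delta)$, where

$$S_v(\delta)=\sum_{i\in\mathbb Z}(\delta+iv)\psi_v(\delta+iv).$$

Let $\Theta_v(\delta)=\sum_{i\in\mathbb Z}\psi_v(\delta+iv)$, so that $S_v=-v\Theta_v'$. Poisson summation gives

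$$\begin{aligned}\Theta_v(\delta)&=\sqrt{2\pi/v}\,\Big(1+2\sum_{l\ge1}e^{-2\pi^2l^2/v}\cos(2\pi l\delta/v)\Big),\\ S_v(\delta)&=4\pi\sqrt{2\pi/v}\,\sum_{l\ge1}l\,e^{-2\pi^2l^2/v}\sin(2\pi l\delta/v).\end{aligned}\tag{9}$$

Hence $|S_v|\le Ce^{-1/v}$. Also $\psi_v(\delta)\ge e^{-v/8}$ when $|\delta|<v/2$, which proves the second claim. ∎

**Lemma 4.** *There is an absolute constant $\alpha\in(0,1)$ with the following property. For every $g$ with $g_{\bar k}=-g_k$ and $|g|\le4$, there is an odd function $J_g$ with $|J_g|\le1$ such that, for all $w$,*

$$-\Lambda_{J_g}(w)\ge\frac\alpha2\langle g,\tau(w)\rangle_\nu-\frac\alpha4\|g\|_\nu^2-C\big(F(w)+\varepsilon\big).$$

*Proof.* Call $k$ *regular at $w$* if $|f_w(y)|\le2$ and $|f_w(y')|\le2$. In that case $\tau_k(w)=\delta_k(w)$. Since $\omega(t)\ge1$ for $|t|>2$, the irregular moves have $\nu$-mass at most $2F(w)$.

Write $w'=w+\gamma u_k$, $v=v_k$ and $\delta=\delta_k(w)$. If $u_k\ne0$ and $k$ is regular at $w$ or at $w'$, define

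$$G(w,k)=\frac{\nu_k\,T_v(\delta+v/2)}{a_k(w)\,\psi_v(\delta)}.$$

Otherwise set $G(w,k)=0$.

*Symmetry.* We have $\pi(w')/\pi(w)=e^{-\delta-v/2}=\psi_v(\delta+v)/\psi_v(\delta)$. Theorem 2 therefore reads $a_k(w)\psi_v(\delta)=a_{\bar k}(w')\psi_v(\delta+v)$. The functions $T_v$ and $\psi_v$ are even, so $G(w',\bar k)=G(w,k)$.

*Size.* One step changes every difference of logits by at most $\gamma R^2=\eta$, so $|f_{w'}-f_w|\le\eta$. Wherever $G\neq0$, it follows that $|f_w(y)|\le3$ and $|f_w(y')|\le3$. Lemma 3 gives $T_v(\delta+v/2)/\psi_v(\delta)\le3e^{-\delta/2}$. Together with (4), this yields

$$0\le G(w,k)\le C,\qquad a_k(w)G(w,k)\le C\nu_k.\tag{10}$$

*Drift.* Set $J_g(w,k)=\alpha g_kG(w,k)$, which is odd. Pairing each move with its reverse gives

$$m_{J_g}(w)=\frac\alpha2\sum_kg_k\big[a_k(w)G(w,k)-a_{\bar k}(w)G(w,\bar k)\big].$$

If $k$ is regular at $w$ and $u_k\ne0$, Lemma 3 shows that the bracket equals

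$$\nu_k\,\frac{T_v(\delta+v/2)-T_v(\delta-v/2)}{\psi_v(\delta)}=-\nu_k\big(\tau_k(w)+O(\varepsilon)\big).$$

If $u_k=0$, both the bracket and $\tau_k(w)$ vanish. For irregular moves, both the bracket and $\nu_k\tau_k(w)$ are $O(\nu_k)$. Hence

$$m_{J_g}(w)\le-\frac\alpha2\langle g,\tau(w)\rangle_\nu+C\big(F(w)+\varepsilon\big).$$

*Second moment.* By (10), $\sum_ka_kJ_g^2\le C\alpha^2\|g\|_\nu^2$. Choose $\alpha$ small enough that $|J_g|\le1$ and this sum is at most $\alpha\|g\|_\nu^2/4$. Since $e^t\le1+t+t^2$ on $[-1,1]$, we have $\Lambda_{J_g}\le m_{J_g}+\sum_ka_kJ_g^2$. This proves the lemma. ∎

#### B.3.5 Choosing the test function

We would like to take $g=\bar\tau$ in Lemma 4, but $\bar\tau$ depends on the trajectory. We approximate it using a summary that carries little information.

Put $\Delta=\bar w_n-\theta$, $A=n\gamma H$ and $\Pi=A(I+A)^{-1}$. Then $0\preceq\Pi\preceq I$ and $\operatorname{tr}\Pi\le\Gamma$. With an independent $\zeta\sim\mathcal N(0,I)$, define

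$$z=A^{1/2}\Delta/\sqrt\gamma+\zeta,\qquad\hat\Delta(z)=\sqrt\gamma\,A^{1/2}(I+A)^{-1}z.$$

Let $g^z_k$ be $\langle u_k,\hat\Delta(z)\rangle$ clipped to $[-4,4]$. It satisfies the hypotheses of Lemma 4. Let $\mathbb P'$ be the joint law of the trajectory and $z$, and let $\mathbb Q'=\mathbb Q\otimes\mathcal N(0,I+A)$.

**Lemma 5.** *We have*

$$\mathrm{KL}(\mathbb P'\|\mathbb Q')\le3D+\Gamma,\qquad\mathbb E\|g^z-\bar\tau\|_\nu^2\le C\Big(\frac{D+\Gamma}n+\bar F\Big).$$

*Proof.* Under $\mathbb Q$, each $w_t$ has law $\mathcal N(\theta,\gamma I)$. By (5),

$$\frac{\mathbb E(w_t-\theta)^\top\Pi(w_t-\theta)}{4\gamma}\le D-\tfrac12\log\det(I-\Pi/2)\le D+\tfrac12\operatorname{tr}\Pi.$$

Convexity then gives

$$\mathbb E\,\Delta^\top\Pi\Delta/\gamma\le4D+2\operatorname{tr}\Pi.\tag{11}$$

By the chain rule and the formula for Gaussian relative entropy,

$$\mathrm{KL}(\mathbb P'\|\mathbb Q')=D+\tfrac12\big(\mathbb E\,\Delta^\top\Pi\Delta/\gamma-\operatorname{tr}\Pi+\Gamma\big)\le3D+\Gamma.$$

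For the second claim, note that

$$\hat\Delta-\Delta=-(I+A)^{-1}\Delta+\sqrt\gamma A^{1/2}(I+A)^{-1}\zeta.$$

Using $H=A/(n\gamma)$, $A(I+A)^{-2}\preceq\Pi$ and (11), we obtain

$$\mathbb E(\hat\Delta-\Delta)^\top H(\hat\Delta-\Delta)\le\frac{\mathbb E\,\Delta^\top\Pi\Delta/\gamma+\operatorname{tr}\Pi^2}{n}\le\frac{4D+3\Gamma}n.$$

Let $g^*_k$ be $\delta_k(\bar w_n)=\langle u_k,\Delta\rangle$ clipped to $[-4,4]$. Clipping is 1-Lipschitz, so $\mathbb E\|g^z-g^*\|_\nu^2\le2(4D+3\Gamma)/n$.

Finally, put $b_t=f_{w_t}-h_{w_t}$, and let $\bar b$ be its average over $t<n$. Both $|b_t|$ and $\omega(b_t)$ are at most $\omega(f_{w_t})\mathbf 1\{|f_{w_t}|>2\}$. By convexity,

$$\mathbb E\,\mathbb E_x\mathbb E_p|\bar b|\le\bar F,\qquad\mathbb E\,\mathbb E_x\mathbb E_p\,\omega(\bar b)\le\bar F.\tag{12}$$

Since $\delta_k$ is affine in $w$, we have $\delta_k(\bar w_n)=\bar\tau_k+\bar b(y)-\bar b(y')$. Also $|\bar\tau_k|\le4$. Therefore

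$$|g_k^*-\bar\tau_k|\le\min\{8,\ |\bar b(y)|+|\bar b(y')|\}.$$

By (12), $\mathbb E\|g^*-\bar\tau\|_\nu^2\le16\bar F$. The triangle inequality completes the proof. ∎

#### B.3.6 Completing the proof

Let $\beta=(1+D+\Gamma)/n+\varepsilon$. Lemma 2 gives $\bar F\le C\beta$.

Inequality (7) holds for $J_{g^z}$ at each fixed $z$, and hence under $\mathbb Q'$. By (5) and Lemma 5,

$$\mathbb E\Big[-\frac1n\sum_{t<n}\Lambda_{J_{g^z}}(w_t)\Big]\le\frac{1+3D+\Gamma}n.$$

Lemma 4 now implies

$$\mathbb E\big[2\langle g^z,\bar\tau\rangle_\nu-\|g^z\|_\nu^2\big]\le C\beta.$$

The expression in brackets equals $\|\bar\tau\|_\nu^2-\|g^z-\bar\tau\|_\nu^2$. Using Lemma 5 again, we get

$$\mathbb E\|\bar\tau\|_\nu^2\le C\beta.\tag{13}$$

It remains to convert this into a risk bound. Let $\bar f$ and $\bar h$ be the time averages of $f_{w_t}$ and $h_{w_t}$. For fixed $x$, the functions $f_{\bar w_n}$ and $\bar f=\bar h+\bar b$ differ by a constant in $y$. Put $h^\circ=\bar h-\mathbb E_p\bar h$, so that $|h^\circ|\le4$. Then

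$$\mathrm{KL}(p\|p_{\bar w_n})=\log\mathbb E_pe^{h^\circ+\bar b}-\mathbb E_p[h^\circ+\bar b]\le\mathbb E_p\,\omega(h^\circ+\bar b),$$

where we used $\log t\le t-1$. For $|h|\le4$ and any real $b$,

$$\omega(h+b)=\omega(h)+e^h\omega(b)+(e^h-1)b\le C\big(h^2+\omega(b)+|b|\big).$$

Moreover, $\mathbb E_x\mathbb E_p(h^\circ)^2=\frac12\|\bar\tau\|_\nu^2$. Combining these facts with (12) and (13) gives

$$\mathbb E\,\mathcal E(\bar w_n)\le C\big(\mathbb E\|\bar\tau\|_\nu^2+\bar F\big)\le C\beta.\qquad∎$$

### B.4 Proof of Theorem 4

**(a)** We use Assouad's method. Let $x$ be uniform on the standard basis, and draw $\theta$ uniformly from $\{\pm a\}^d$ with $a=\sqrt{d/n}\le1$. Then $\|\theta\|^2\le d$.

Two parameters that differ in one sign give sample laws at relative entropy at most $(n/d)(2a)^2/8=1/2$. By Pinsker's inequality, these laws are at total variation distance at most $1/2$. Any estimator therefore has $\hat w_i\theta_i\le0$ with probability at least $1/4$, for each $i$.

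Each such coordinate adds at least $d^{-1}\mathrm{KL}(\mathrm{Ber}(\sigma(a))\|\mathrm{Ber}(1/2))\ge ca^2/d$ to the excess risk. Summing over coordinates gives average risk at least $cd/n$, so some $\theta$ attains this bound.

**(b)** Given $w_0$, the iterates form an irreducible birth-and-death chain on $w_0+\gamma\mathbb Z$. By Theorem 2, its invariant law is proportional to $\psi_\gamma$. The ergodic theorem and (9) give, almost surely,

$$\bar w_n\longrightarrow\frac{S_\gamma(w_0)}{\Theta_\gamma(w_0)}=4\pi e^{-2\pi^2/\gamma}\Big(\sin(2\pi w_0/\gamma)+\vartheta\Big),\qquad|\vartheta|\le3e^{-2\pi^2/\gamma}.$$

Since $w_0\sim\mathcal N(0,\gamma)$, we have $\mathbb E\sin^2(2\pi w_0/\gamma)=(1-e^{-8\pi^2/\gamma})/2$. In this problem, $\mathcal E(w)=\log\cosh(w/2)\ge w^2/10$ for $|w|\le1$. Fatou's lemma gives the claim. ∎
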